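\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\reals}{\mathbb R}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\jap}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Singular limits of constrained polynomial likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a non-negativity constraint repairs a divergent polynomial expansion of a likelihood ratio. The non-negative minimum-norm polynomial likelihood ratio (PLR) converges weakly for every target that is determined by its moments. We show that it can nevertheless become singular. For a Gaussian or Gamma reference, and any target whose tails violate Cram\'er's condition by an exponential margin, the total variation error of the high-degree PLR tends to its maximal value along a subsequence. For normal targets the error tends to zero up to twice the reference variance, and to one beyond it. For a Gaussian reference and a target with exponential tails, no choice of polynomial degree restores convergence. We give two applications. The first shows that the jump-diffusion example with which the PLR was introduced lies in the singular regime. The second exhibits a convergent expansion that diverges once positivity is imposed.
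\end{abstract}

\section{Introduction}\label{sec:intro}

Orthogonal polynomial expansions of a likelihood ratio converge in mean square exactly when the ratio is square integrable. When it is not, they can oscillate with growing amplitude and take large negative values. A non-negative approximation with the same moments has no such freedom. It is a probability density, and by the method of moments it converges in distribution. It is therefore tempting to regard positivity as a cure for divergence. In this paper, we study what happens to the density itself, and find that it can become \emph{singular} with respect to its target.

Our object is the polynomial likelihood ratio (PLR) of \citet{ams}. It is the non-negative polynomial of degree at most $n$ and of least norm that tilts a reference distribution $\PP$ so as to match $m$ moments of a target $\QQ$. Their analysis for $m\to\infty$ assumes that $d\QQ/d\PP$ is square integrable, as does that of the unconstrained expansion in \citet{fms}. This assumption cannot be verified from finitely many moments. We will see that it also fails in the density expansion that \citet{ams} use as their illustration.

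The literature on unconstrained expansions has long identified the relevant tail behavior. For a standard normal reference, the convergence theorem for Gram--Charlier series in \citet[Section 17.6]{cramer} assumes $\int e^{t^2/4}d\QQ<\infty$. The same obstruction appears in kinetic theory when a gas is more than twice as hot as the reference Maxwellian \citep{caitorrilhon}. Positive versions of such expansions are used in finance \citep{jondeaurockinger}, in inverse moment problems \citep{hlm}, and in transport theory \citep{hauckmcclarren,sarna}.\footnote{\citet[Remark 2]{sarna} suggests the Gaussian-weighted positive problem as a moment closure and leaves its development open.} The closest convergence results are those of \citet{bl91a,bl91b} for positive moment-matching estimates that minimize a norm or an entropy. They obtain norm convergence when the objective is finite at the target. We know of no earlier result on the singularity of positive minimum-norm estimates when it is infinite.

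Our argument has three steps. First, for large $n$ the PLR is close to the positive part of a polynomial of degree at most $m$, the form familiar from \citet{hj}. Second, if this polynomial is of moderate size on a set of substantial probability, its leading term can be removed at almost no cost in the dual program. The $m$-th moment then barely affects the optimal norm. Third, heavy tails force that norm to grow exponentially, so that the $m$-th moment matters for infinitely many $m$. For those $m$, the approximation must put its mass on a set of small probability. A separate argument, which counts real zeros, treats all feasible degrees when the reference is Gaussian and the target has exponential tails.

We apply the results twice. For an affine jump-diffusion at short horizons, we show that the customary Gamma reference with matched mean and variance leads to singular limits. We then construct a compactly supported target whose Gram--Charlier series converges in total variation, while its PLR does not. Positivity can thus cause divergence, as well as conceal it.

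Section \ref{sec:setup} fixes notation, and Section \ref{sec:limit} describes the PLR of high degree. The main results are stated in Section \ref{sec:properties}. Section \ref{sec:applications} contains the applications, and Section \ref{sec:conclusion} closing remarks. Appendix \ref{sec:ineq} collects polynomial inequalities, and Appendix \ref{sec:proofs} the proofs.

\section{Polynomial likelihood without square integrability}

\subsection{Set-up and notation}\label{sec:setup}

Let $\PP$ and $\QQ$ be probability measures on $D\subseteq\reals$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2_\PP$, and $\reals[t]_m$ for the real polynomials of degree at most $m$. For even $n$, $M_n(D)$ is the cone of polynomials in $\reals[t]_n$ that are non-negative on $D$. The positive part of $u$ is $u_+$, and $|E|$ is the Lebesgue measure of a set $E$. The following assumption is in force throughout.

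\begin{assumption}[Reference and target]\label{ass:main}
The reference $\PP$, with density $p$, and the function $w$ are given by one of two cases.
\begin{enumerate}
\item Gaussian case: $D=\reals$, $\PP$ is standard normal, and $w(t):=t^2/2$.
\item Gamma case: $D=\reals_+$, $p(t)=t^{\alpha-1}e^{-t}/\Gamma(\alpha)$ with $\alpha\ge1$, and $w(t):=t$.
\end{enumerate}
The target $\QQ$ has a density $q$ on $D$ and finite moments $\mu_j:=\int t^jd\QQ$ of all orders.
\end{assumption}

In the Gaussian case we set $\alpha:=1/2$. Then $w$ has a Gamma distribution with shape $\alpha$ and unit scale under $\PP$ in both cases. The likelihood ratio $f:=q/p$ is \emph{not} assumed to lie in $L^2_\PP$.

The PLR $\xi^{(m)}_n$ is the solution of
\begin{equation}\label{eq:program}
\underset{\xi\in M_n(D)}{\text{minimize }}\norm{\xi}^2,\quad\text{subject to }(\xi,t^j)=\mu_j,\quad j=0,\dots,m.
\end{equation}
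We call $n$ \emph{feasible} if the constraints can be met, in which case the solution is unique. Without the positivity constraint, the solution is the $m$-th partial sum $\eta^{(m)}$ of the orthogonal expansion of $f$. We measure errors in total variation,
\[
\TV(\xi):=\frac12\int_D|\xi-f|\,d\PP .
\]
If $\xi\ge0$ and $(\xi,1)=1$, this equals $\sup_E|\int_E\xi\,d\PP-\QQ(E)|$. It then lies in $[0,1]$, and the value one means mutual singularity.

\subsection{The high-degree limit}\label{sec:limit}

\citet{ams} take $n$ sufficiently high for the given $m$. It is therefore natural to introduce the solution $\xi^{(m)}_\infty$ of \eqref{eq:program} with $M_n(D)$ replaced by all non-negative elements of $L^2_\PP$. Its form follows from standard duality \citep{mssw,hj}. We collect the facts that we need.

\begin{proposition}[High-degree limit]\label{prop:limit}
\hfill
\begin{enumerate}
\item The function $\Phi(u):=2\int u\,d\QQ-\norm{u_+}^2$ has a unique maximizer $g_m$ on $\reals[t]_m$. Moreover, $\xi^{(m)}_\infty=(g_m)_+$ and $\Phi(g_m)=\norm{\xi^{(m)}_\infty}^2$.
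\item For fixed $m$, all large even $n$ are feasible, and $\norm{\xi^{(m)}_n-\xi^{(m)}_\infty}\to0$ as $n\to\infty$.
\item If $f\in L^2_\PP$, then $\norm{f-\xi^{(m)}_\infty}\le\norm{f-\eta^{(m)}}\to0$ as $m\to\infty$.
\end{enumerate}
\end{proposition}

We denote the optimal value and the positivity set by
\[
V_m:=\norm{\xi^{(m)}_\infty}^2,\qquad S_m:=\{t\in D:\ g_m(t)>0\}.
\]
The sequence $V_m$ is non-decreasing, with $V_0=1$. We also fix $n_0(m)$ such that every even $n\ge n_0(m)$ is feasible and satisfies $\norm{\xi^{(m)}_n-\xi^{(m)}_\infty}\le1/m$. Since $\xi^{(m)}_\infty$ vanishes off $S_m$,
\begin{equation}\label{eq:transfer}
\TV(\xi^{(m)}_n)\ge1-\QQ(S_m)-\frac1m\qquad\text{for }n_0(m)\le n\le\infty .
\end{equation}

Convergence in distribution needs no integrability of $f^2$. If $\QQ$ is determined by its moments, the measures $\xi^{(m)}_{n(m)}d\PP$ converge weakly to $\QQ$ for every feasible sequence $n(m)$ \citep[Theorem 30.2]{billingsley}. Distribution functions and prices of bounded continuous payoffs therefore converge, and do not reveal the behavior that we describe next.

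\subsection{Properties of solutions as the number of moments grows}\label{sec:properties}

\subsubsection{Singularity}

Our basic estimate bounds the probability of $S_m$ by two consecutive optimal values. Its constants do not depend on the target.

\begin{theorem}[Support inequality]\label{th:support}
There are constants $C$ and $m_0$, depending only on $\PP$, such that for every $\QQ$ and every $m\ge m_0$ with $V_m>V_{m-1}$,
\begin{equation}\label{eq:support}
\PP(S_m)\le\frac1m+C\,\frac{\sqrt{m\log m}}{\log V_m}\,\log\frac{12\,V_m}{V_m-V_{m-1}} .
\end{equation}
\end{theorem}

The optimal value may be large only because of a remote tail of negligible probability. Inequality \eqref{eq:support} says that the damage is nevertheless felt in the center of the distribution.

If $f\in L^2_\PP$, the Cauchy--Schwarz inequality gives $\int e^{cw}d\QQ<\infty$ for all $c<1/2$. In the Gaussian case, finiteness at $c=1/2$ is Cram\'er's condition. Our main result describes what happens when one of these integrals diverges. It places no regularity requirement on $q$.

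\begin{theorem}[Singular limits]\label{th:singular}
Suppose that $\int e^{cw}d\QQ=\infty$ for some $c<1/2$. Then there is an infinite set of integers $m$ along which
\[
\PP(S_m)=O\Big(\sqrt{\tfrac{\log m}{m}}\Big),\qquad\QQ(S_m)\to0,\qquad\TV\big(\xi^{(m)}_{n(m)}\big)\to1,
\]
the last for every choice of degrees with $n_0(m)\le n(m)\le\infty$.
\end{theorem}

The set $S_m$ is a union of at most $m/2+1$ intervals. Along the subsequence, the approximation is thus a comb of narrow peaks. With probability tending to one, a draw from the true distribution falls between the peaks, where $\xi^{(m)}_\infty$ assigns it likelihood zero.

\subsubsection{The threshold}

The constant $1/2$ in Theorem \ref{th:singular} is sharp. For rescalings of the reference, the subsequence can also be dispensed with.

\begin{theorem}[Zero--one law]\label{th:scale}
Let $\QQ=N(0,\theta)$ in the Gaussian case, and let $\QQ$ be Gamma with shape $\alpha$ and scale $\theta$ in the Gamma case. If $n_0(m)\le n(m)\le\infty$, then
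\[
\lim_{m\to\infty}\TV\big(\xi^{(m)}_{n(m)}\big)=
\begin{cases}0,&0<\theta<2,\\ 1,&\theta>2.\end{cases}
\]
In the Gaussian case the limit is also zero at $\theta=2$.
\end{theorem}

For $\QQ=N(0,2)$ we have $\int e^{w/2}d\QQ=\infty$ and $f\notin L^2_\PP$. Theorem \ref{th:singular} therefore fails at $c=1/2$, and square integrability is not quite necessary for convergence.

\subsubsection{Arbitrary degree}

A polynomial of moderate degree cannot form arbitrarily narrow peaks. One may thus hope to recover convergence by keeping $n$ below $n_0(m)$, so that it acts as a smoothing parameter. For a Gaussian reference and tails that are exponential or heavier, this is impossible. Put $R_m:=\max_{1\le j\le m}|\mu_j|^{1/j}$.

\begin{theorem}[No degree restores convergence]\label{th:degree}
Consider the Gaussian case, and suppose that $q$ is bounded away from zero on every bounded interval. For each $a>0$ there are $c>0$ and $m_1$ such that
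\[
\TV\big(\xi^{(m)}_n\big)\ge c\qquad\text{for every feasible }n,
\]
whenever $m\ge m_1$ and $R_m\ge am$. Moreover, $\TV(\xi^{(m)}_\infty)\to1$ as $m\to\infty$ through these integers.
\end{theorem}

If $\QQ(|t|>x)\ge e^{-bx}$ for some $b$ and all large $x$, then $\mu_j\ge j^je^{-bj}$ for large even $j$. The theorem then applies to all large $m$. In their option application, \citet{ams} discard the Gaussian reference because its expansions diverge under exponential tails. Theorem \ref{th:degree} shows that, for moment matching, positivity does not remove this objection at any degree.

\section{Applications}\label{sec:applications}

We first examine a transition density for which the choice of reference leads to singular limits. We then show that heavy tails are not the only source of the phenomenon.

\subsection{Jump-diffusion transition densities}

Following \citet{fms}, \citet{ams} expand the transition density of the basic affine jump-diffusion
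\[
dY_t=\kappa(\bar y-Y_t)\,dt+\sigma\sqrt{Y_t}\,dW_t+dL_t,\qquad Y_0=y_0>0 .
\]
Here $L$ is compound Poisson, with intensity $\lambda>0$ and exponential jumps of mean $\nu>0$. We assume $2\kappa\bar y>\sigma^2$, which ensures a density. Let $M$ and $v$ be the mean and variance of $Y_\Delta$. Their target $\QQ$ is the law of $\rho Y_\Delta$ with $\rho:=M/v$. Their reference is the Gamma distribution with shape $\alpha=M^2/v$, which has the same mean and variance as $\QQ$.

Given the jump times $\tau_i\le\Delta$ and the jump sizes $Z_i$, the conditional mean of $Y_\Delta$ is at least $\sum_iZ_ie^{-\kappa(\Delta-\tau_i)}$. A jump occurs in any interval $(\Delta-\epsilon,\Delta)$ with positive probability. By Jensen's inequality, $\mathbb E[e^{sY_\Delta}]=\infty$ for every $s>1/\nu$. Theorem \ref{th:singular} therefore applies as soon as $\alpha\ge1$ and
\begin{equation}\label{eq:bajd}
\frac1{\rho\nu}<\frac12 .
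\end{equation}
As $\Delta\to0$, we have $M\to y_0$ and $v\to0$. Both conditions thus hold at all sufficiently short horizons, whatever the parameters.

The illustration in \citet[Section 3.1]{ams} uses $\kappa=\lambda=1$, $\bar y=\nu=y_0=0.05$ and $\sigma=0.2$. The moment equations $M'=\kappa(\bar y-M)+\lambda\nu$ and $v'=-2\kappa v+\sigma^2M+2\lambda\nu^2$ then give
\[
M=0.1-0.05e^{-\Delta},\qquad v=0.0045-0.002e^{-\Delta}-0.0025e^{-2\Delta}.
\]
At their two horizons we obtain the following values.
\begin{center}
\begin{tabular}{cccccc}
\hline
$\Delta$&$M$&$v$&$\alpha$&$\rho$&$1/(\rho\nu)$\\
\hline
$3/12$&$0.06106$&$0.001426$&$2.6$&$42.8$&$0.467$\\
$2/12$&$0.05768$&$0.001016$&$3.3$&$56.8$&$0.352$\\
\hline
\end{tabular}
\end{center}
Condition \eqref{eq:bajd} holds in both rows. This does not affect their computations with five moments. It does mean that adding moments, with the degree kept sufficiently high, drives the total variation error to one along a subsequence. To avoid this, the scaling must satisfy $\rho\le2/\nu$, even at the expense of a mismatched variance.

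\subsection{Divergence caused by positivity}

So far, positivity has failed to repair an expansion that suffers from heavy tails. It can also destroy an expansion that converges.

\begin{proposition}\label{prop:destroy}
In the Gaussian case there is a target supported in $[0,1]$, with $\int f^rd\PP<\infty$ for all $1\le r<2$, such that
\[
\lim_{m\to\infty}\TV(\eta^{(m)})=0\qquad\text{and}\qquad\limsup_{m\to\infty}\TV\big(\xi^{(m)}_{n(m)}\big)=1
\]
whenever $n_0(m)\le n(m)\le\infty$.
\end{proposition}

The target is a mixture of uniform distributions on very short intervals. A component of tiny mass has little effect on the linear projection. Under positivity, however, finitely many moments reveal how narrow the component is. This makes $V_m$ large, and Theorem \ref{th:support} spreads the effect over the whole distribution. The exponent two is the exact boundary here: for $f\in L^2_\PP$, Proposition \ref{prop:limit} shows that $\xi^{(m)}_\infty$ is at least as close to $f$ in $L^2_\PP$ as $\eta^{(m)}$ is.

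\section{Conclusion}\label{sec:conclusion}

Positivity makes a moment-matching approximation converge in distribution, but it does not protect the density. Once the tails of the target exceed Cram\'er's threshold by an exponential margin, the high-degree PLR becomes singular along a subsequence. The results apply to a standard jump-diffusion expansion, and they show that the reference has to be chosen with the tails of the target in mind.

Two questions remain open. Theorems \ref{th:singular} and \ref{th:scale} concern degrees above $n_0(m)$, and we have treated all feasible degrees only in the setting of Theorem \ref{th:degree}. We also do not know whether the subsequence is needed for the jump-diffusion.

\appendix

\section{Polynomial inequalities}\label{sec:ineq}

The first two propositions are classical.

\begin{proposition}\label{prop:classical}
Let $m\ge1$ and $u\in\reals[t]_m$.
\begin{enumerate}
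\item (Remez) If $I$ is a compact interval and $E\subseteq I$ has positive measure, then $\max_I|u|\le(4|I|/|E|)^m\sup_E|u|$. In particular, the subset of $[-1,1]$ on which $|u|<16^{-m}\max_{[-1,1]}|u|$ has measure at most $1/2$.
\item (Chebyshev, Bernstein) If $|u|\le1$ on $[-1,1]$, then $|u(s)|\le(2|s|)^m$ for real $|s|\ge1$. Also $|u|\le(1+\sqrt2)^m$ on the complex unit disc, and hence each coefficient of $u$ obeys the same bound.
\item In the Gaussian case, $\norm{u'}\le\sqrt m\,\norm u$ and $\norm u\le3^m\int|u|\,d\PP$.
\end{enumerate}
\end{proposition}

For the first two parts see \citet[Chapter 5]{borweinerdelyi}. The derivative bound follows from the Hermite expansion of $u$. The last bound follows from H\"older's inequality and the hypercontractive estimate $\norm u_{L^4_\PP}\le3^{m/2}\norm u$ \citep[Chapter 5]{janson}.

\begin{proposition}[{\citealp[Chapter 9]{schmuedgen}}]\label{prop:dualcone}
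For even $n$, a linear functional on $\reals[t]_n$ that is non-negative on $M_n(\reals)$ is a finite non-negative combination of point evaluations and of the functional that extracts the coefficient of $t^n$.
\end{proposition}

The next lemma removes the leading term of a polynomial by a change that is small relative to the polynomial itself. Its proof is the construction of weighted Chebyshev polynomials due to Markov, Bernstein and Szeg\H{o} \citep{achieser,szego}, applied to the weight $(g^2+V)^{-1/2}$. The arcsine distribution on $[a,b]$ has density $1/(\pi\sqrt{(t-a)(b-t)})$.

\begin{lemma}\label{lem:lead}
Let $g$ be a real polynomial of exact degree $m\ge1$, let $V>0$, and let $\omega$ be the arcsine distribution on a compact interval $I$. Put
\[
J:=\frac12\int_I\log\Big(1+\frac V{g^2}\Big)d\omega .
\]
Then there are $G\in\reals[t]_m$ and $0<\varepsilon\le1/\cosh J$ such that $G^2\le g^2+V$ on $I$ and $g-\varepsilon G\in\reals[t]_{m-1}$.
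\end{lemma}

\begin{proof}
We may take $I=[-1,1]$ and $g(\cos x)=b\cos mx+\cdots$ with $b>0$. By the Fej\'er--Riesz theorem, $g(\cos x)^2+V=|F(e^{ix})|^2$, where $F(z)=\sum_{k=0}^{2m}a_kz^k$ has real coefficients, no zeros in the closed unit disc, and $a_0>0$. Comparing the coefficients of $e^{2imx}$ gives $a_0a_{2m}=b^2/4$.

The polynomial $z^mg((z+1/z)/2)$ equals $b/2$ at the origin, so Jensen's inequality gives $\int\log|g|\,d\omega\ge\log(b/2)$. Since $\log|F|$ is harmonic in the disc,
\[
\log a_0=\frac12\int\log(g^2+V)\,d\omega\ge\log(b/2)+J .
\]
Hence $a_0=(b/2)e^{J'}$ and $a_{2m}=(b/2)e^{-J'}$ for some $J'\ge J$.

Define $G(\cos x):=\mathrm{Re}\,(e^{-imx}F(e^{ix}))=\sum_ka_k\cos((k-m)x)$. Then $G^2\le g^2+V$ on $I$, and the coefficient of $\cos mx$ in $G(\cos x)$ is $a_0+a_{2m}=b\cosh J'$. Take $\varepsilon:=1/\cosh J'$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\noindent\textit{Proposition \ref{prop:limit}}

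\begin{proof}
The function $\Phi$ is concave and differentiable on $\reals[t]_m$. For $u\ne0$ we have $\Phi(su)\to-\infty$ as $s\to\infty$: either $\norm{u_+}>0$, or $u<0$ almost everywhere on $D$ and $\int u\,d\QQ<0$. The upper level sets of $\Phi$ are therefore compact, and a maximizer $g$ exists.

The first-order condition says that $g_+$ matches the moments up to order $m$. In particular $\int g\,d\QQ=\norm{g_+}^2=\Phi(g)$. If $\zeta\ge0$ also matches these moments, then $(\zeta,g_+)\ge(\zeta,g)=\norm{g_+}^2$, and so
\begin{equation}\label{eq:pyth}
\norm{\zeta-g_+}^2\le\norm\zeta^2-\norm{g_+}^2 .
\end{equation}
Thus $g_+$ is the unique minimizer $\xi^{(m)}_\infty$. It is positive on some interval, and hence determines $g$. This proves the first part.

For the second part, let $\Pi_n$ be the metric projection of $L^2_\PP$ onto the closed convex cone $M_n(D)$. Since $\PP$ has an exponential moment, polynomials are dense in $L^4_\PP$. Their squares are then dense among the non-negative elements of $L^2_\PP$. As the cones increase with $n$, it follows that $\Pi_nu\to u_+$ for every $u$.

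The function $\norm{\Pi_nu}^2$ is the squared distance from $u$ to the polar cone, so it is convex with gradient $2\Pi_nu$. The concave functions $\Phi_n(u):=2\int u\,d\QQ-\norm{\Pi_nu}^2$ converge to $\Phi$ pointwise, and hence locally uniformly, on $\reals[t]_m$. Because $\Phi$ has a unique maximizer, $\Phi_n$ has a maximizer $u_n$ for large $n$, and $u_n\to g_m$. By the first-order condition, $\Pi_nu_n$ matches the moments. Any $\zeta\in M_n(D)$ that matches them satisfies
\[
(\zeta,\Pi_nu_n)\ge(\zeta,u_n)=(\Pi_nu_n,u_n)=\norm{\Pi_nu_n}^2 .
\]
Hence $\xi^{(m)}_n=\Pi_nu_n$. This converges to $(g_m)_+$, because each $\Pi_n$ is non-expansive.

For the third part, take $\zeta=f$ in \eqref{eq:pyth}. Then use $V_m\ge\norm{\eta^{(m)}}^2$ and $\norm f^2-\norm{\eta^{(m)}}^2=\norm{f-\eta^{(m)}}^2\to0$.
\end{proof}

\noindent\textit{Theorem \ref{th:support}}

\begin{proof}
In this proof, constants and the meaning of ``large $m$'' depend only on $\PP$. Write $g=g_m$, $\xi=g_+$, $V=V_m$ and $\delta=\PP(S_m)$. Since $\Phi(g)=V>V_{m-1}$, the degree of $g$ is exactly $m$. We may assume that $\delta>1/m$. We may also assume that $V>(4m)^4$, because otherwise the right-hand side of \eqref{eq:support} exceeds one for $C\ge1$ and large $m$.

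Put $W:=30m\log m$ and
\[
I:=\{t\in D:w(t)\le W\},\qquad E:=\{t\in I:0<g(t)\le4m\}.
\]
Markov's inequality and $(\xi,1)=1$ give $\PP(g>4m)\le1/(4m)$. Also $\PP(D\setminus I)\le1/(4m)$ for large $m$. Therefore
\begin{equation}\label{eq:E}
\PP(E)\ge\delta/2>1/(2m).
\end{equation}
As $p$ is bounded, $|E|\ge c/m$. Since $|I|\le W$, the Remez inequality yields
\begin{equation}\label{eq:crude}
\max_I|g|\le4m\,(4Wm/c)^m\le m^{3m}
\end{equation}
for large $m$.

Apply Lemma \ref{lem:lead} to $g$, $V$ and $I$, and set $u:=g-\varepsilon G\in\reals[t]_{m-1}$. We have $V_{m-1}\ge\Phi(u)$ and $\int u\,d\QQ=(\xi,u)$, so
\begin{equation}\label{eq:gap}
V-V_{m-1}\le\int_D(\xi^2-2\xi u+u_+^2)\,d\PP .
\end{equation}
Where $g>0$, the integrand is at most $(g-u)^2=\varepsilon^2G^2$. Where $g\le0$, it equals $u_+^2$, which is again at most $\varepsilon^2G^2$. At points of $I$ with $g\le0$ we can do better. Since $\varepsilon\le1$,
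\[
u\le-|g|+\varepsilon(|g|+\sqrt V)\le\varepsilon\sqrt V .
\]
The integrand is thus at most $\varepsilon^2(\xi^2+V)$ on all of $I$, and $I$ contributes at most $2\varepsilon^2V$ to \eqref{eq:gap}.

On $D\setminus I$, Chebyshev's inequality gives $|G|\le(4w/W)^m\max_I|G|$ in both cases of Assumption \ref{ass:main}. Moreover, $(4w/W)^{2m}\le e^{8mw/W}\le e^{w/4}$ for large $m$. With \eqref{eq:crude} and $V\ge1$,
\[
\int_{D\setminus I}G^2d\PP\le(m^{6m}+V)\,e^{-W/2}\int_De^{3w/4}d\PP\le V
\]
for large $m$, because $e^{-W/2}=m^{-15m}$. Altogether $V-V_{m-1}\le3\varepsilon^2V\le12Ve^{-2J}$, that is,
\begin{equation}\label{eq:Jupper}
2J\le\log\frac{12V}{V-V_{m-1}} .
\end{equation}

On the other hand, $g^2\le(4m)^2\le\sqrt V$ on $E$, so $2J\ge\frac12\omega(E)\log V$. The density of $\PP$ with respect to $\omega$ on $I$ is $\pi p(t)\sqrt{2W-t^2}$ in the Gaussian case, and $\pi p(t)\sqrt{t(W-t)}$ in the Gamma case. Both are at most $C_1\sqrt W$. By \eqref{eq:E},
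\[
\delta\le2\PP(E)\le2C_1\sqrt W\,\omega(E)\le\frac{4C_1\sqrt W}{\log V}\,2J .
\]
Together with \eqref{eq:Jupper}, this proves \eqref{eq:support}.
\end{proof}

\noindent\textit{Theorem \ref{th:singular}}

\begin{proof}
Necessarily $c>0$. Choose $\beta>0$ with $2ce^\beta<1$, and suppose that $V_m\le Ke^{\beta m}$ for some $K$ and all $m$. Since $w^j$ has degree at most $2j$,
\[
\int w^jd\QQ=(\xi^{(2j)}_\infty,w^j)\le\sqrt K\,e^{\beta j}\sqrt{\Gamma(2j+\alpha)/\Gamma(\alpha)} .
\]
By Stirling's formula, $(\sqrt{\Gamma(2j+\alpha)}/j!)^{1/j}\to2$. Hence $\sum_j(c^j/j!)\int w^jd\QQ$ converges, contrary to the hypothesis.

The sequence $V_me^{-\beta m}$ is therefore unbounded, and it exceeds all its previous terms infinitely often. At each such $m$ we have $\log V_m\ge\beta m$ and $V_{m-1}\le e^{-\beta}V_m$. Theorem \ref{th:support} gives the bound on $\PP(S_m)$. Absolute continuity then gives $\QQ(S_m)\to0$, and \eqref{eq:transfer} gives the last claim.
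\end{proof}

\noindent\textit{Theorem \ref{th:scale}}

\begin{proof}
By the definition of $n_0(m)$, it suffices to treat $n(m)=\infty$. The ratio $f$ is proportional to $e^{(1-1/\theta)w}$. For $\theta<2$ it is square integrable, and Proposition \ref{prop:limit} applies.

\emph{The case $\theta>2$.} Let $d\in\{1,2\}$ be the degree of $w$. In the Gaussian case $g_m$ is even, by uniqueness, so that $g_{2j+1}=g_{2j}$. It is thus enough to consider $m=dj$ with $j\ge1$. For such $m$ we have $V_{m-1}=V_{m-d}$, and we can write $\xi^{(m)}_\infty=\zeta(w)$. Define\footnote{In the Gaussian case this is the zero-bias transformation of \citet{goldsteinreinert}.}
\[
\zeta^*(x):=\frac1\theta\int_0^\infty\zeta(x+s)e^{-s}ds\ \ge0 .
\]
For $0\le i\le j-1$, Fubini's theorem gives
\[
\int w^i\zeta^*(w)\,d\PP=\frac1{\theta(i+\alpha)}\int w^{i+1}\zeta(w)\,d\PP=\frac1{\theta(i+\alpha)}\int w^{i+1}d\QQ=\int w^id\QQ .
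\]
In the Gaussian case the odd moments vanish by symmetry. Hence $\zeta^*(w)$ matches the moments up to order $m-d$, and $V_{m-1}\le\norm{\zeta^*(w)}^2$.

In the Gamma case, $x^{\alpha-1}\le(x+s)^{\alpha-1}$ implies $\norm{\zeta(w+s)}\le e^{s/2}\sqrt{V_m}$. Minkowski's inequality gives $\sqrt{V_{m-1}}\le(2/\theta)\sqrt{V_m}$.

In the Gaussian case, fix $K>0$. For $x\le K$,
\[
\zeta^*(x)\le e^K\int_0^\infty\zeta(s)e^{-s}ds=e^K\sqrt\pi\int\sqrt w\,\zeta(w)\,d\PP\le e^K\sqrt{\pi\theta/2}.
\]
For $x>K$ we have $x^{-1/2}\le(1+s/K)^{1/2}(x+s)^{-1/2}$. Minkowski's inequality now gives
\[
\sqrt{V_{m-1}}\le e^K\sqrt{\pi\theta/2}+\frac{\sqrt{V_m}}\theta\int_0^\infty(1+s/K)^{1/4}e^{-s/2}ds .
\]
For large $K$ the coefficient of $\sqrt{V_m}$ is below one. Also $V_m\to\infty$, by the preceding proof with $c=1/\theta$.

In both cases there is thus $\gamma<1$ with $V_{m-1}\le\gamma V_m$ for all large $m=dj$. In particular, $\log V_m$ grows at least linearly. Theorem \ref{th:support} yields $\PP(S_m)\to0$, and hence $\TV(\xi^{(m)}_\infty)\to1$.

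\emph{The Gaussian case with $\theta=2$.} Let $H_k$ be the monic Hermite polynomials orthogonal under $\PP$. Since $\int H_{2k}\,d\QQ=(2k)!/(2^kk!)$,
\[
\eta:=\eta^{(2N)}=\eta^{(2N+1)}=\sum_{k=0}^N\frac{H_{2k}}{2^kk!} .
\]
Positivity of such sums is classical \citep{askeygasper}; we give a direct argument. The relations $H_k'=kH_{k-1}$ and $tH_k=H_{k+1}+kH_{k-1}$ make $2\eta'-t\eta$ telescope to $-H_{2N+1}/(2^NN!)$. Hence
\[
\eta(x)e^{-x^2/4}=\int_x^\infty y(t)\,dt,\qquad y(t):=\frac{H_{2N+1}(t)e^{-t^2/4}}{2^{N+1}N!}.
\]
The function $y$ solves $y''+Ay=0$, where $A(t)=2N+3/2-t^2/4$ is decreasing for $t>0$. Reflecting $y$ about a positive zero and applying Sturm's comparison theorem shows that the areas of the successive arches of $y$ on $[0,\infty)$ are non-decreasing. The last, unbounded arch is positive. Thus $\eta\ge0$ on $[0,\infty)$, and by symmetry on $\reals$. It follows that $\xi^{(2N)}_\infty=\xi^{(2N+1)}_\infty=\eta$.

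Finally, $(y'^2+Ay^2)'=A'y^2\le0$ for $t\ge0$. Therefore
\[
Ay^2\le y'(0)^2=\Big(\frac{(2N+1)!!}{2^{N+1}N!}\Big)^2=O(N).
\]
The functions $\eta(x)e^{-x^2/4}$ are thus Lipschitz on each bounded interval, uniformly in $N$. The measures $\eta\,d\PP$ converge weakly to $\QQ$ by the method of moments. These two facts imply $\eta\to f$ pointwise, and Scheff\'e's lemma gives $\TV(\eta)\to0$.
\end{proof}

\noindent\textit{Theorem \ref{th:degree}}

\begin{proof}
Write $\xi=\xi^{(m)}_n$, $V=\norm\xi^2$ and $R=R_m\ge am$. Throughout, $m$ is large in terms of $a$ only, and no constant depends on $m$ or $n$. We show that $\xi$ has at least a constant multiple of $\sqrt n$ real zeros in a fixed interval, and then that it has too little mass near them.

\emph{Step 1: the norm and the degree are large.} Pick $1\le j\le m$ with $|\mu_j|=R^j$, and split $(\xi,t^j)$ at $|t|=R/2$. We have $(t/R)^{2j}\le e^{jt^2/R^2}\le e^{t^2/4}$, and $\PP(|t|>x)\le e^{-x^2/2}$ for $x\ge0$. The Cauchy--Schwarz inequality gives
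\[
\frac14\le V\int_{|t|>R/2}(t/R)^{2j}d\PP\le V\int_{|t|>R/2}e^{t^2/4}d\PP\le\sqrt2\,Ve^{-R^2/16}.
\]
Proposition \ref{prop:classical} gives $V\le9^n$. Therefore
\begin{equation}\label{eq:large}
V\ge\tfrac16e^{R^2/16},\qquad\sqrt n\ge R/6\ge am/6 .
\end{equation}
For $u\in\reals[t]_{2n}$, the same proposition gives $\int_{|t|>4\sqrt n}|u|\,d\PP\le e^{-4n}\norm u\le\frac12\int|u|\,d\PP$. Hence
\begin{equation}\label{eq:range}
\int|u|\,d\PP\le2\int_{|t|\le4\sqrt n}|u|\,d\PP\qquad\text{for }u\in\reals[t]_{2n}.
\end{equation}

\emph{Step 2: multipliers.} Consider the convex cone
\[
\big\{\big((u,1),\dots,(u,t^m),(u,\xi)+s\big):u\in M_n(\reals),\ s\ge0\big\}\subseteq\reals^{m+2}.
\]
It contains $(\mu_0,\dots,\mu_m,V)$. This is a boundary point, because optimality of $\xi$ gives $(u,\xi)\ge V$ for every $u\in M_n(\reals)$ that matches the moments. A supporting hyperplane provides $\lambda\in\{0,1\}$ and $g\in\reals[t]_m$, not both zero, such that $L(u):=(\lambda\xi-g,u)$ is non-negative on $M_n(\reals)$ and $L(\xi)=0$. In the representation of $L$ from Proposition \ref{prop:dualcone}, every point with positive weight is then a zero of $\xi$. Consequently,
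\begin{equation}\label{eq:slack}
L(u)\ge0\quad\text{if $\deg u<n$ and $u\ge0$ at all real zeros of $\xi$.}
\end{equation}

If $\lambda=1$, then $V=(g,\xi)=\int g\,d\QQ$. The coefficient bound in Proposition \ref{prop:classical} gives $V\le(5R)^m\max_{[-1,1]}|g|$. Since $m\le R/a$, it follows from \eqref{eq:large} that
\begin{equation}\label{eq:glarge}
\max_{[-1,1]}|g|\ge e^{a^2m^2/20}.
\end{equation}
If $\lambda=0$, we multiply $g$ by a positive constant so that \eqref{eq:glarge} holds.

\emph{Step 3: there are many real zeros.} By \eqref{eq:large}, we can choose an odd integer $d$ with $n/(40m)\le d\le n/(20m)$. Put
\[
h:=\frac{5\sqrt n}d\le\frac{200m}{\sqrt n}\le\frac{1200}a,\qquad K:=2^{31},\qquad\jap s:=\max(1,|s|).
\]
Call $x\in[-1,1]$ \emph{good} if
\[
|g(x)|\ge16^{-m}\max_{[-1,1]}|g|\qquad\text{and}\qquad\int\xi(t)\,\jap{(t-x)/h}^{-2}d\PP(t)\le8h .
\]
The first condition fails on a set of measure at most $1/2$, by the Remez inequality. So does the second, because its left-hand side integrates to $4h$ over $x\in\reals$. The good points thus have measure at least one.

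We claim that $\xi$ has more than $m$ distinct real zeros within distance $Kh$ of each good $x$. Suppose not, and write $s=(t-x)/h$. Choose $v\in\reals[t]_m$ that vanishes at all real zeros of $\xi$ with $|s|\le K$, normalized by $\max_{|s|\le1}|v|=1$. Let $B:=\max_{|s|\le1}|g|$. By Chebyshev's inequality,
\[
|v|\le(2\jap s)^m,\qquad|g|\le B(2\jap s)^m\qquad\text{on }\reals .
\]
With $T_d$ the Chebyshev polynomial, let $\psi:=(T_d(s/d)/s)^{10m}$. This is a non-negative polynomial of degree at most $n/2$. Since $|T_d(y)|=|\sin(d\arcsin y)|$ for $|y|\le1$,
\[
\psi\le\jap s^{-10m}\quad\text{for }|t|\le4\sqrt n,\qquad\psi\ge2^{-10m}\quad\text{for }|s|\le1 .
\]
Now take
\[
u:=v^2\psi\,\big(g+B(2/K)^ms^{2m}\big).
\]
Its degree is at most $4m+n/2<n$. It is non-negative for $|s|\ge K$, and it vanishes at the remaining real zeros of $\xi$. By \eqref{eq:slack}, $(g,u)\le\lambda(\xi,u)$, and so
\begin{equation}\label{eq:three}
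\int g^2v^2\psi\,d\PP\le B(2/K)^m\int|g|v^2\psi s^{2m}d\PP+\int\xi|u|\,d\PP .
\end{equation}

For $|t|\le4\sqrt n$, the bounds above give
\[
|g|v^2\psi s^{2m}\le8^mB\jap s^{-2},\qquad|u|\le2\cdot8^mB\jap s^{-2}.
\]
We use \eqref{eq:range}, the bound $\int\jap s^{-2}d\PP\le2h$, and the goodness of $x$. They show that the right-hand side of \eqref{eq:three} is at most $4hB^22^{-27m}+32hB\,8^m$.

By the Remez inequality, $|g|\ge16^{-m}B$ and $|v|\ge16^{-m}$ hold simultaneously on a set of $s\in[-1,1]$ of measure at least one. The left-hand side of \eqref{eq:three} is therefore at least $c_1hB^22^{-26m}$, where $c_1:=p(1+1200/a)$. For large $m$ this forces $B\le64\cdot2^{29m}/c_1$. But $B\ge|g(x)|\ge16^{-m}e^{a^2m^2/20}$ by \eqref{eq:glarge}. This contradiction proves the claim.

Let $Z$ be the number of distinct zeros of $\xi$ in $[-\Lambda,\Lambda]$, where $\Lambda:=1+1200K/a$. Integrating the claim over the good points gives $2KhZ\ge m$. Hence $Z\ge\sqrt n/(400K)$.

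\emph{Step 4: mass is missing near the zeros.} Select $\lceil\sqrt n/(400K)\rceil\le\sqrt n$ of these zeros. Fix $0<\delta\le1/4$ and put $\tau:=\delta/\sqrt n$. Starting from the leftmost selected zero $z$, let $k\ge1$ be the least integer such that $[z,z+k\tau]$ contains at most $k$ selected zeros. By minimality, it contains exactly $k$. Repeat with the next selected zero to the right of this interval. We obtain disjoint intervals whose union $U$ lies in $[-\Lambda,\Lambda+1]$ and has measure at least $\delta/(400K)$. By the assumption on $q$, $\QQ(U)\ge c_2\delta$ with $c_2>0$.

Real zeros of $\xi$ have multiplicity at least two. An interval $A$ of our family with length $k\tau$ thus contains at least $2k$ zeros, counted with multiplicity. By Rolle's theorem, the derivative $\partial^{2k-1}\xi$ vanishes somewhere in $A$. The interpolation remainder formula with $2k-1$ of the zeros then gives
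\[
\int_A\xi\,dt\le\frac{(k\tau)^{2k}}{(2k-1)!}\max_A|\partial^{2k-1}\xi|\le\frac{(k\tau)^{2k}}{(2k-1)!}\int_A|\partial^{2k}\xi|\,dt .
\]
Write $\xi=r_1^2+r_2^2$ with $r_1,r_2\in\reals[t]_{n/2}$, so that $\norm{r_1}^2+\norm{r_2}^2=1$. The Leibniz rule, the Cauchy--Schwarz inequality and Proposition \ref{prop:classical} yield $\int|\partial^{2k}\xi|\,d\PP\le2^{2k}(n/2)^k=(2n)^k$. We sum first over the disjoint intervals with a given $k$, and then over $k$. With $(2k)!\ge(2k/e)^{2k}$ we obtain
\[
\int_U\xi\,d\PP\le\frac1{p(\Lambda+1)}\sum_{k\ge1}2k\,(e^2\delta^2/2)^k\le C_2\delta^2 .
\]
Thus $\TV(\xi)\ge c_2\delta-C_2\delta^2$. A sufficiently small fixed $\delta$ proves the first assertion.

For the second assertion, note that the lower bound on $V$ in \eqref{eq:large} also holds for $V_m=\int g_m\,d\QQ$. Hence $g_m$ satisfies \eqref{eq:glarge}. By the Remez inequality on $[-m,m]$, the set $\{|t|\le m:|g_m(t)|\le m\}$ has measure at most $16me^{-a^2m/20}$. Since $\PP(g_m>m)\le1/m$, we conclude that $\PP(S_m)\to0$, and so $\TV(\xi^{(m)}_\infty)\to1$.
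\end{proof}

\noindent\textit{Proposition \ref{prop:destroy}}

\begin{proof}
For $j\ge2$, put $\ell_j:=e^{-2j^8-j^7}$ and $\epsilon_j:=c_0e^{-j^8}$, where $c_0$ makes the $\epsilon_j$ sum to one. Let $\QQ$ spread mass $\epsilon_j$ uniformly over $[1/j,1/j+\ell_j]$. These intervals are disjoint. For $1\le r<2$,
\[
\int q^rdt=c_0^r\sum_j\exp\big(-(2-r)j^8+(r-1)j^7\big)<\infty .
\]
As $p$ is bounded above and away from zero on $[0,1]$, also $\int f^rd\PP<\infty$.

\citet{askeywainger} prove that the expansion in Hermite functions of any element of $L^r(\reals,dt)$ converges in that space, provided that $4/3<r<4$. The partial sums for $f\sqrt p\in L^{3/2}(\reals,dt)$ are $\eta^{(m)}\sqrt p$. By H\"older's inequality,
\[
2\,\TV(\eta^{(m)})\le\norm{(\eta^{(m)}-f)\sqrt p}_{L^{3/2}(dt)}\,\norm{\sqrt p}_{L^3(dt)}\to0 .
\]

We next bound $V_m$ from below. For large $j$, let $s=t-1/j$ and
\[
u(t):=(2-s^2/\ell_j^2)(1-s^2)^{2j^{13}},
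\]
a polynomial of degree $m=4j^{13}+2$. On the $j$-th interval, $u\ge1/2$. On the other intervals, $1/(2j^2)\le|s|\le1$, and hence $u\ge-\ell_j^{-2}e^{-j^9/2}$. Therefore $\int u\,d\QQ\ge\epsilon_j/4$ for large $j$. Moreover, $u_+\le2$ and $u_+$ vanishes for $|s|\ge\sqrt2\ell_j$, so $\norm{u_+}^2\le5\ell_j$. From $\int u\,d\QQ=(u,\xi^{(m)}_\infty)\le\norm{u_+}\sqrt{V_m}$ we get
\[
V_m\ge\frac{\epsilon_j^2}{80\ell_j}=\frac{c_0^2}{80}e^{j^7}.
\]

Fix $\gamma$ with $1/2<\gamma<7/13$. The sequence $V_me^{-m^\gamma}$ is unbounded, so it exceeds all its previous terms infinitely often. At each such $m$,
\[
\log V_m\ge m^\gamma,\qquad\frac{V_{m-1}}{V_m}\le e^{(m-1)^\gamma-m^\gamma}\le e^{-1/(2m)} .
\]
Along these $m$, Theorem \ref{th:support} gives $\PP(S_m)=O(m^{1/2-\gamma}\log^{3/2}m)\to0$. Hence $\QQ(S_m)\to0$, and \eqref{eq:transfer} completes the proof.
\end{proof}

\end{document}
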